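\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{defn*}{Definition}

\newcommand{\half}{\tfrac12}
\newcommand{\R}{\mathbb R}
\newcommand{\mst}{\operatorname{mst}}
\newcommand{\smt}{\operatorname{smt}}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bc}{\mathbf c}
\newcommand{\by}{\mathbf y}

\title{The Graham--Hwang Conjecture Is False:\\ Sharp Asymptotics for the Steiner Ratios of $\ell_1^d$ and $\ell_\infty^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Steiner ratio of a normed space measures how much a minimum spanning tree can be shortened by adding junction points. Graham and Hwang conjectured in 1976 that for $\ell_1^d$ it equals $d/(2d-1)$, the value given by a star. We show that this is false for every $d\ge4$. We then determine the ratio asymptotically. For both $\ell_1^d$ and $\ell_\infty^d$ it is $\half+(1+o(1))/(n\log_2n)$, where $n$ is the number of vertices of the unit ball ($2d$ and $2^d$ respectively). The constructions use stars, which resemble the encoding of classes around a common reject point that Ramaswamy, Tewari and Agarwal used in multiclass classification, and repeat one code at many scales. The matching lower bound holds for all polyhedral norms. We also extend it to arbitrary $d$-dimensional norms, for which the smallest Steiner ratio is $\half+2^{-d}d^{-\Theta(1)}$.
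\end{abstract}

\section{Introduction}

A network joining a given set of points can often be shortened by allowing junctions at new locations. For a finite subset $P$ of a normed space $X$, let $\mst(P)$ be the length of a minimum spanning tree, and let $\smt(P)$ be the infimum of $\mst(Q)$ over finite sets $Q\supseteq P$. The \emph{Steiner ratio} is
\[
 \rho(X)=\inf_{P\subset X,\ 2\le|P|<\infty}\frac{\smt(P)}{\mst(P)} .
\]
Its reciprocal is the worst-case approximation factor of the spanning tree heuristic. An argument of Moore \cite{GP68} gives $\rho(X)\ge\half$ in every space.

In two dimensions, Hwang \cite{Hwang76} proved $\rho(\ell_1^2)=\frac23$, and Gao, Du and Graham \cite{GDG95} proved that no normed plane has a smaller ratio. The extremal network is a star. Graham and Hwang \cite{GH76} conjectured that this persists in rectilinear space of any dimension:
\begin{equation}\label{eq:GH}
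 \rho(\ell_1^d)=\frac{d}{2d-1}=\frac12+\frac1{4d-2}.
\end{equation}
Much less has been established for $d\ge3$; see the monograph \cite{Cieslik01}. In Euclidean space, Du and Smith \cite{DS96} disproved the analogous conjecture that the regular simplex is extremal. For $\ell_1^d$ and $\ell_\infty^d$ we know of no earlier improvement, for general $d$, on either Moore's lower bound or the upper bound given by a star.

A star also appears in classification with a reject option. Ramaswamy, Tewari and Agarwal \cite{RTA15} give each of $2^d$ classes a codeword $B(y)\in\{\pm1\}^d$ and represent rejection by the origin. On the cube $[-1,1]^d$, their \emph{binary encoded predictions} (BEP) surrogate is a distance:
\[
 \Big(1+\max_j B_j(y)u_j\Big)_+=\|\bu+B(y)\|_\infty .
\]
The reject point is a midpoint of every pair of classes, so rejection costs half as much as an error. Only $d$ coordinates are needed because a single bit of disagreement puts two codewords at full distance. In network terms, the reject point is a junction, and its cost $\half$ is Moore's constant.

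One such code gives the familiar star on the vertices of a cube. We use many copies of it, of different sizes, and address the copies by a second binary code. Since one bit is enough to separate any given pair, the two codes can occupy almost entirely the same coordinates. In $\ell_1^d$ the same construction works with signed one-hot codes. Together with a matching lower bound, this gives
\begin{equation}\label{eq:main}
 \rho(\ell_1^d)=\frac12+\frac{1+o(1)}{2d\log_2d},
 \qquad
 \rho(\ell_\infty^d)=\frac12+\frac{1+o(1)}{d\,2^d}
 \qquad(d\to\infty).
\end{equation}
Thus \eqref{eq:GH} overestimates the excess over $\half$ by an unbounded factor. A separate small example shows that \eqref{eq:GH} fails for every $d\ge4$. We do not decide the case $d=3$.

\subsection{Overview}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:counter} gives the small counterexamples. Section~\ref{sec:upper} describes the multiscale construction and the two codes, which yield the upper bounds in \eqref{eq:main}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:general} extends them to arbitrary norms. The proofs are in the appendices.

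\section{Preliminaries}\label{sec:prelim}

We write $[g]=\{1,\dots,g\}$, and $\be_1,\dots,\be_d$ for the standard basis. The points of $P$ are \emph{terminals}. A connected finite union of segments that contains $P$ has length at least $\smt(P)$.

A \emph{code} in $X$ is a set $V$ of at least two unit vectors at pairwise distance $2$. The \emph{star} of $V$ with centre $\bc$ and radius $r$ joins $\bc$ to each point of $\bc+rV$. If $|V|=n$, the star of radius $1$ has length $n$, whereas $\mst(V)=2(n-1)$. Hence
\begin{equation}\label{eq:star}
 \rho(X)\le\frac12+\frac1{2(n-1)}.
\end{equation}
The signed one-hot code $\{\pm\be_j\}$ in $\ell_1^d$ has $n=2d$ and gives the value in \eqref{eq:GH}. The BEP code $\{\pm1\}^d$ in $\ell_\infty^d$ has $n=2^d$.

Unit vectors $\by_1,\dots,\by_m$ are \emph{aligned} if some linear functional of norm $1$ equals $1$ on all of them. In that case
\begin{equation}\label{eq:aligned}
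 \Big\|\sum_i\lambda_i\by_i\Big\|=\sum_i\lambda_i\qquad\text{for all }\lambda_i\ge0 .
\end{equation}
Unit vectors with disjoint supports are aligned in $\ell_1^d$. Sign vectors that agree in some coordinate are aligned in $\ell_\infty^d$.

\section{Counterexamples to the Graham--Hwang Conjecture}\label{sec:counter}

Let $d\ge4$ and $\bc=\half(\be_1+\be_2+\be_3+\be_4)$. Place $g$ copies of the signed one-hot code along the line through $\bc$:
\[
 P_g=\{\,i\bc\pm\be_j:\ i\in[g],\ j\in[d]\,\}.
\]
Consecutive stars come within distance $1$ of each other, although all terminals remain at least $2$ apart. Appendix~\ref{app:A} verifies this and proves the next statement.

\begin{thm}\label{thm:counter}
For $d\ge4$ and $g\ge1$, we have $\smt(P_g)\le(2d+1)g-1$ and $\mst(P_g)\ge4dg-2$. Consequently
\[
 \rho(\ell_1^d)\le\frac{2d+1}{4d}<\frac d{2d-1}.
\]
\end{thm}

\noindent\textbf{Remark:} Two stars already violate \eqref{eq:GH}. For $d=4$, the $16$ points of $P_2$ have ratio at most $\frac{17}{30}<\frac47$. Chaining copies of a conjectured optimum is also the approach of \cite{DS96} in the Euclidean case.

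\section{Upper Bounds from Repeated Codes}\label{sec:upper}

Two stars that use the same code have parallel edges, which create short cuts for a spanning tree. The saving from a short cut can be limited to twice the \emph{smaller} radius. Small stars can therefore be placed between large ones without lengthening the path that connects them. We use the dyadic pattern familiar from logarithmic bounds for online Steiner trees \cite{IW91}.

Fix integers $k\ge3$ and $q\ge1$, and put $g=q2^k$. The \emph{level} $\nu(i)$ of $i\in[g]$ is the largest $\nu\le k$ such that $2^\nu$ divides $i$.

\begin{defn*}
A $(k,q,n)$-\emph{frame} in $X$ consists of a code $V$ of size $n$ and unit vectors $\bw,\bu_1,\dots,\bu_g$ such that, for all $i>j$:
\begin{enumerate}
\item[(F1)] $\bw,\bu_i,-\bu_j$ are aligned;
\item[(F2)] if $\nu(i)\ne\nu(j)$, then $\bw,\bu_i,-\bu_j,\bv$ are aligned for every $\bv\in V\cup(-V)$.
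\end{enumerate}
\end{defn*}

Given a frame, let $R=2^k$ and define
\begin{equation}\label{eq:clusters}
 r_i=\begin{cases}2^{\nu(i)}-1&\text{if }\nu(i)<k,\\0&\text{if }\nu(i)=k,\end{cases}
 \qquad
 A_i=2i\,\bw+(R-r_i)\bu_i+r_iV .
\end{equation}
The terminals are the points of the clusters $A_1,\dots,A_g$. The network consists of a spine from $2\bw$ to $2g\bw$, a stem of length $R-r_i$ leaving each point $2i\bw$ in direction $\bu_i$, and a star of radius $r_i$ at the end of that stem. For example, $k=3$ and $q=1$ give the radii $0,1,0,3,0,1,0,0$. A cluster of radius $0$ is a single terminal.

\begin{thm}\label{thm:frame}
If $X$ contains a $(k,q,n)$-frame, then
\[
 \rho(X)\le\frac12+\frac{1+1/q}{(n-1)(k-2)} .
\]
\end{thm}

In $\ell_1^d$ we give each stem its own coordinate. In $\ell_\infty^d$ we let $\bu_i$ be the binary encoding of $i-1$, followed by a short redundant encoding of $\nu(i)$. In both cases $V$ keeps almost all vertices of the unit ball, and $k$ is asymptotic to $\log_2|V|$.

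\begin{thm}\label{thm:upper}
As $d\to\infty$,
\[
 \rho(\ell_1^d)\le\frac12+\frac{1+o(1)}{2d\log_2d},
 \qquad
 \rho(\ell_\infty^d)\le\frac12+\frac{1+o(1)}{d\,2^d}.
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:B}.

\section{Lower Bounds for Polyhedral Norms}\label{sec:lower}

If the unit ball has $n$ vertices, any network can be redrawn, with the same length, using only these $n$ directions. One direction then carries at least a $1/n$ fraction of the length. Appendix~\ref{app:C} turns its parallel segments into short cuts. It shows that no arrangement hides them asymptotically better than the dyadic one.

\begin{thm}\label{thm:lower}
Suppose the unit ball of $X$ is a polytope with $n$ vertices. Then for every $\eta\in(0,\frac18]$,
\[
 \rho(X)\ge\frac12+\frac{1-3\eta}{n\,(\log_2n+85/\eta)} .
\]
\end{thm}

For large $n$, the choice $\eta=(\log_2n)^{-1/2}$ gives $\rho(X)\ge\half+(1-o(1))/(n\log_2n)$. With Theorem~\ref{thm:upper}, this proves \eqref{eq:main}.

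\medskip
\noindent\textbf{Remark:} The cross-polytope and the cube are therefore both asymptotically extremal among unit balls with the same number of vertices. It also follows that the dual spaces $\ell_1^d$ and $\ell_\infty^d$ have different Steiner ratios for all large $d$.

\section{Arbitrary Norms}\label{sec:general}

Exactly parallel segments are not needed. It suffices that their directions lie in a set of diameter less than $2$. Such a set is supplied by the volume argument used for fractional illumination \cite{Naszodi09}. Illumination was earlier related to vertex degrees of Steiner trees by Swanepoel \cite{Swanepoel05}.

\begin{thm}\label{thm:general}
Let $\rho_d$ be the infimum of $\rho(X)$ over all $d$-dimensional normed spaces. Then $\rho_d>\half$ for every $d$, and as $d\to\infty$,
\[
 \frac{1-o(1)}{4d^2\,2^d}\le\rho_d-\frac12\le\frac{1+o(1)}{d\,2^d}.
\]
\end{thm}

The proof is at the end of Appendix~\ref{app:C}.

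\section{Conclusion}

A code around a single reject point gives the star bound \eqref{eq:star}. Repeating the code at many scales reduces the excess over $\half$ by a logarithmic factor, and this is asymptotically optimal in $\ell_1^d$ and $\ell_\infty^d$. The Graham--Hwang formula fails in every dimension from four on. It remains to decide whether $\rho(\ell_1^3)=\frac35$, and to close the gap of order $d$ in Theorem~\ref{thm:general}.

\appendix

\section{Proof of the Counterexample}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Consider two terminals, from the stars with indices $i$ and $i'$.

\textbf{Case 1:} $i=i'$. Their distance is $2$.

\textbf{Case 2:} $|i-i'|=1$. Each of the first four coordinates of their difference lies in $\half+\mathbb Z$, so their distance is at least $2$.

\textbf{Case 3:} $|i-i'|\ge2$. The centres are at least $4$ apart, so the distance is again at least $2$.

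Thus $P_g$ has $2dg$ points, and $\mst(P_g)\ge2(2dg-1)$.

The $g$ stars have total length $2dg$. Star $i$ contains the point $i\bc+\half\be_1$, and star $i+1$ contains $(i+1)\bc-\half\be_2$. These points differ by $\half(\be_3+\be_4)$, which has norm $1$. Adding $g-1$ such segments gives a connected network of length $(2d+1)g-1$. Letting $g\to\infty$ gives $\rho(\ell_1^d)\le\half+\frac1{4d}<\half+\frac1{4d-2}$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:B}

We first check that the clusters in \eqref{eq:clusters} are well separated.

\begin{lem}\label{lem:sep}
Points in different clusters are at distance at least $2R+2$.
\end{lem}

\begin{proof}
Let $i>j$. The difference of a point of $A_i$ and a point of $A_j$ is
\[
 \by=2(i-j)\bw+(R-r_i)\bu_i+(R-r_j)(-\bu_j)+r_i\bv+r_j(-\bv'),\qquad \bv,\bv'\in V .
\]
All five coefficients are nonnegative.

\textbf{Case 1:} $\nu(j)<\nu(i)$. Then $i-j\ge2^{\nu(j)}=r_j+1$. Apply (F2) and \eqref{eq:aligned} to the first four terms, and the triangle inequality to the last. This gives
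\[
 \|\by\|\ge2(i-j)+2R-2r_j\ge2R+2 .
\]

\textbf{Case 2:} $\nu(i)<\nu(j)$. Then $i-j\ge r_i+1$. Exchanging the roles of the last two terms gives $\|\by\|\ge2(i-j)+2R-2r_i\ge2R+2$.

\textbf{Case 3:} $\nu(i)=\nu(j)=\nu$. Write $r=r_i=r_j$. Applying (F1) to the first three terms gives
\[
 \|\by\|\ge2(i-j)+2R-4r .
\]
If $\nu<k$, then $i$ and $j$ are odd multiples of $2^\nu$, so $i-j\ge2^{\nu+1}=2r+2$. If $\nu=k$, then $r=0$ and $i-j\ge1$. In both situations $\|\by\|\ge2R+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Let $P=\bigcup_iA_i$ and $\Sigma=\sum_ir_i$. For each $\nu<k$, exactly $g/2^{\nu+1}$ indices have level $\nu$. Hence
\[
 \Sigma=\sum_{\nu=0}^{k-1}\frac{g}{2^{\nu+1}}(2^\nu-1)\ge\frac{g(k-2)}2 .
\]
Adding the lengths of the spine, the stems and the stars gives
\[
 \smt(P)\le L:=2(g-1)+gR+(n-1)\Sigma .
\]

Root any spanning tree of $P$ at a terminal, and charge each edge to its endpoint farther from the root. By Lemma~\ref{lem:sep} and the definition of a code, every non-root terminal of $A_i$ is charged at least $2r_i$. Every cluster not containing the root has a terminal whose parent lies in another cluster, and that terminal is charged at least $2R+2$. Therefore
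\[
 \mst(P)\ge\Lambda:=2(n-1)\Sigma+(g-1)(2R+2).
\]
Since $L-\Lambda/2=g-1+R\le g(1+1/q)$ and $\Lambda\ge(n-1)g(k-2)$, the bound on $L/\Lambda$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We construct frames for large $d$ and apply Theorem~\ref{thm:frame}.

\textbf{Case 1:} $X=\ell_1^d$. Take $k=q=\lfloor\log_2d-2\log_2\log_2d\rfloor$, so that $g\le d/\log_2d$. Put
\[
 \bw=\be_1,\qquad \bu_i=\be_{i+1},\qquad V=\{\pm\be_j:\ g+1<j\le d\}.
\]
The vectors in (F1) and (F2) have disjoint supports, so this is a frame. It has $n=(1-o(1))2d$, $k=(1-o(1))\log_2d$ and $q\to\infty$.

\textbf{Case 2:} $X=\ell_\infty^d$. Take $b=\lceil\log_2d\rceil$, $q=2^b$ and $k=d-b-2b^2$, so that $g=2^{k+b}$. Divide the coordinates into $k+b$ \emph{address} coordinates and $2b$ \emph{groups} of $b$ coordinates each. We write the binary digits $0,1$ as $-1,+1$.

Let $\bw$ be the all-ones vector. On the address coordinates, let $\bu_i$ be the binary expansion of $i-1$. Since $\nu(i)\le k<2^b$, the level has a $b$-digit binary expansion. For $t\in[b]$, let $\bu_i$ equal the $t$-th digit of $\nu(i)$ throughout group $2t-1$, and the negative of that digit throughout group $2t$.

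Let $V$ consist of the vectors in $\{\pm1\}^d$ that take both signs on every group. This is a code, and a union bound gives
\[
 n\ge(1-2b\cdot2^{1-b})\,2^d=(1-o(1))\,2^d .
\]

Let $i>j$. At the leading digit where $i-1$ and $j-1$ differ, $\bu_i$ is $+1$ and $\bu_j$ is $-1$. This coordinate gives (F1). If $\nu(i)\ne\nu(j)$, there is a group on which $\bu_i\equiv+1$ and $\bu_j\equiv-1$. Every $\bv\in V=-V$ equals $+1$ somewhere in that group, which gives (F2). Finally, $k=(1-o(1))d$ and $q\to\infty$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:C}

The proof has three parts. We first construct a spanning tree and record what it saves at each junction of a given network. We then prove a packing inequality on a line. Finally we apply that inequality to the paths of a decomposition of the network.

\subsection{Savings at junctions}

Let $|P|\ge2$. Any tree spanning a finite superset of $P$ can be put in the following form without increasing its length. It is a rooted tree $T$ in which every internal node has exactly two children. Its leaves correspond bijectively to $P$, and its edges are drawn as polygonal paths, possibly of length zero.

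To obtain this form, choose a root and hang each terminal on an edge of length zero. Then delete branches without terminals, split nodes with more than two children using edges of length zero, and suppress nodes with one child.

Let $L$ be the length of $T$, and let $d_T$ denote distance along $T$. Direct all segments away from the root. For an internal node $u$, consider the two distances along $T$ from $u$ to the nearest leaf in each child subtree. Call the smaller one $h(u)$ and the larger one $H(u)$. Put $h=0$ at leaves.

The two edges below $u$ have total length $H(u)+h(u)$ minus the values of $h$ at the two children. Summing over internal nodes gives
\begin{equation}\label{eq:length}
 L=h(\mathrm{root})+\sum_uH(u).
\end{equation}
Let $c(u)$ be the least distance in $X$ between a leaf of one child subtree and a leaf of the other. Define the \emph{savings}
\[
 s(u)=2H(u)-c(u),\qquad S=2h(\mathrm{root})+\sum_us(u).
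\]
Since $c(u)\le H(u)+h(u)$, we have $s(u)\ge H(u)-h(u)\ge0$. The pairs attaining $c(u)$, one for each internal node, form a spanning tree of $P$. By \eqref{eq:length},
\begin{equation}\label{eq:mst}
 \mst(P)\le2L-S .
\end{equation}
For a leaf $a$ below $u$, let $s(a,u)$ be the sum of $s$ over the nodes strictly between $a$ and $u$.

Now fix $\varepsilon\in(0,2]$ and a set $C$ of unit vectors of diameter at most $2-\varepsilon$. Call a segment \emph{marked} if its direction lies in $C$.

\begin{lem}\label{lem:savings}
For every leaf $a$ below an internal node $u$,
\begin{align}
 d_T(a,u)&\le H(u)+s(a,u),\label{eq:depth}\\
 d_T(a,\mathrm{root})&\le S.\label{eq:root}
\end{align}
Suppose that distinct leaves $a,b$ have lowest common ancestor $u$, and that the paths from $u$ to $a$ and to $b$ each have marked length at least $t$. Then
\begin{equation}\label{eq:cancel}
 s(a,u)+s(u)+s(b,u)\ge\varepsilon t .
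\end{equation}
\end{lem}

\begin{proof}
Let $v$ be the child of $u$ on the path to $a$. If $v=a$, then \eqref{eq:depth} is immediate. Otherwise, induction and $H(v)\le h(v)+s(v)$ give $d_T(a,v)\le h(v)+s(a,u)$. Since $d_T(v,u)+h(v)\le H(u)$, inequality \eqref{eq:depth} follows. Applying it at the root, where again $H\le h+s$, gives \eqref{eq:root}.

For \eqref{eq:cancel}, select marked portions of total length exactly $t$ in each of the two paths. Their total displacements are $t\by$ and $t\by'$, with $\by,\by'$ in the convex hull of $C$. Hence $\|\by-\by'\|\le2-\varepsilon$. Bounding all other displacements by their lengths, and using \eqref{eq:depth}, we obtain
\begin{align*}
 c(u)\le\|a-b\|&\le(d_T(a,u)-t)+(d_T(b,u)-t)+(2-\varepsilon)t\\
 &\le2H(u)+s(a,u)+s(b,u)-\varepsilon t .
\end{align*}
This rearranges to \eqref{eq:cancel}.
\end{proof}

\subsection{A packing inequality on a line}

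In the next lemma, $z_j$ is the position of an object of size $r_j$, and $x_j$ is an error allowance. Condition (ii) is an approximate version of the spacing in Section~\ref{sec:upper}. Condition (iii) limits the number of scales that can usefully share one part of the line.

\begin{lem}\label{lem:line}
Let $0\le z_1\le\dots\le z_N\le W$, and let $r_j,x_j,H_j\ge0$ satisfy
\begin{enumerate}
\item[(i)] $r_j\le x_j+W$ for all $j$;
\item[(ii)] $\min(r_i,r_j)\le x_i+x_j+(z_j-z_i)$ for $i<j$;
\item[(iii)] $H_j\ge r_i/2-x_i-(z_j-z_i)$ for $i\le j$.
\end{enumerate}
Then for all $\eta\in(0,\frac18]$ and $K\ge1$,
\[
 \sum_jr_j\le\frac{W\log_2K}{2-4\eta}+\frac2K\sum_jH_j+7W+\frac{20}\eta\sum_jx_j .
\]
\end{lem}

\begin{proof}
Write $E=\sum_jx_j$. We divide the indices $j$ into three classes.

\textbf{Case 1:} $x_j\ge\eta r_j$. These indices contribute at most $E/\eta$ to $\sum_jr_j$.

\textbf{Case 2:} $x_j<\eta r_j$, and some $i$ satisfies $x_i\ge\eta r_j$ and $|z_i-z_j|\le r_j$.

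Assign $j$ to one such $i$. Fix $i$ and $t=2^{-l}x_i/\eta$, where $l\ge0$ is an integer. The indices assigned to $i$ with $r_j\in(t/2,t]$ have positions in $[z_i-t,z_i+t]$. By (ii), these positions are pairwise at least $t/2-2\eta t\ge t/4$ apart, so there are at most nine of them. Summing over $l$ and then over $i$, this class contributes at most $18E/\eta$.

\textbf{Case 3:} all remaining indices, which we call \emph{regular}.

A regular index has $x_j<\eta r_j$, and in particular $r_j>0$. Let $i\ne j$ be regular with $r_j\le r_i$. Since $j$ is not in Case 2, either $|z_i-z_j|>r_j$ or $x_i<\eta r_j$. Using (ii) in the latter situation, we obtain in both
\begin{equation}\label{eq:regular}
 |z_i-z_j|\ge(1-2\eta)\min(r_i,r_j)>0 .
\end{equation}

Scan the regular indices in order of nonincreasing $r_j$. If $z_j$ lies in no window opened so far, call $j$ a \emph{leader} and open the \emph{window} $I_j=[z_j,z_j+r_j/4]$. By \eqref{eq:regular}, this window contains the position of no earlier leader. Its left endpoint lies in no earlier window. Hence the windows are disjoint.

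\textbf{Case 3a:} leaders. All windows except the rightmost lie in $[0,W]$. Applying (i) to the rightmost leader, we see that the leaders contribute at most $4W+(E+W)$.

\textbf{Case 3b:} regular indices that are not leaders. Fix a leader $i$. Let $J$ be the set of regular indices with positions in $I_i$, including $i$ itself. Let $\lambda$ be the length of $I_i\cap[0,W]$. We may assume $|J|>1$, so that $\lambda>0$.

The positions of regular indices are distinct, so every $j\in J$ has $j\ge i$. By (iii),
\[
 H_j\ge\frac{r_i}2-\frac{r_i}8-\frac{r_i}4\ge\frac\lambda2\qquad(j\in J).
\]
Therefore
\begin{equation}\label{eq:count}
 \lambda|J|\le2\sum_{j\in J}H_j .
\end{equation}

Cut $I_i\cap[0,W]$ at the points $z_j$, $j\in J\setminus\{i\}$, in scanning order. The leader $i$ precedes all these indices in the scan. Suppose the cut at $z_j$ divides a piece into a left part of length $\alpha_j$ and a right part of length $\beta_j$.

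If the rightmost piece is cut, \eqref{eq:regular} gives $(1-2\eta)r_j\le\alpha_j$. The left parts produced by such cuts have disjoint interiors, so their lengths sum to at most $\lambda$. For every other cut, \eqref{eq:regular} gives $(1-2\eta)r_j\le\min(\alpha_j,\beta_j)$.

Consider the sum of $\ell\log_2\ell$ over the lengths $\ell$ of the current pieces, with $0\log_20=0$. It starts at $\lambda\log_2\lambda$. There are $|J|$ pieces at the end, so by convexity its final value is at least $\lambda\log_2(\lambda/|J|)$. The cut at $z_j$ decreases it by
\[
 (\alpha_j+\beta_j)\,\mathcal H\Big(\frac{\alpha_j}{\alpha_j+\beta_j}\Big)\ge2\min(\alpha_j,\beta_j).
\]
Here $\mathcal H$ is the binary entropy function, and $\mathcal H(p)\ge2\min(p,1-p)$ by concavity. It follows that
\[
 (1-2\eta)\sum_{j\in J\setminus\{i\}}r_j
 \le\lambda+\frac\lambda2\log_2|J|
 \le\lambda+\frac\lambda2\log_2K+\frac1K\sum_{j\in J}H_j .
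\]
The second inequality uses $\log_2|J|\le\log_2K+|J|/K$ and \eqref{eq:count}.

Over all windows, the lengths $\lambda$ sum to at most $W$, and the sets $J$ are disjoint. Since $1/(1-2\eta)\le\frac43$, Case 3b contributes at most
\[
 \frac{W\log_2K}{2-4\eta}+\frac43W+\frac4{3K}\sum_jH_j .
\]
Adding the contributions of Cases 1, 2, 3a and 3b proves the lemma.
\end{proof}

\subsection{From lines to networks}

\begin{lem}\label{lem:network}
Suppose the marked length of $T$ is at least $pL$, where $0<p\le1$, and put $\theta=\varepsilon p$. Then for every $\eta\in(0,\frac18]$,
\[
 \frac L{\mst(P)}\ge\frac12+\frac{(1-3\eta)\,\theta}{2\log_2(1/\theta)+170/\eta}.
\]
\end{lem}

\begin{proof}
We use the standard long-path decomposition, with respect to marked length. At each internal node $u$, call one child \emph{preferred}, choosing it so that some downward path from $u$ to a leaf with the greatest marked length passes through it.

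Let $b_u$ be the leaf reached from $u$ by always taking the preferred child. Let $a_u$ be the leaf reached by taking the other child first and preferred children afterwards. Let $m_u$ be the marked length of the path from $u$ to $a_u$. The path from $u$ to $b_u$ has marked length at least $m_u$. Define
\[
 r_u=\varepsilon m_u,\qquad x_u=s(a_u,u)+s(u).
\]

The paths from $u$ to $a_u$, together with the path from the root to $b_{\mathrm{root}}$, partition the edges of $T$. Their sets of interior nodes are disjoint. By \eqref{eq:root} and $\varepsilon\le2$, we get
\begin{equation}\label{eq:totals}
 \theta L\le2S+\sum_ur_u,\qquad \sum_ux_u\le2S .
\end{equation}

Partition the internal nodes according to the value of $b_u$. The class belonging to a leaf $b$, if nonempty, consists of its first $N$ ancestors $u_1,\dots,u_N$, listed upwards. Abbreviate $a_{u_j},m_{u_j},r_{u_j},x_{u_j},H(u_j)$ to $a_j,m_j,r_j,x_j,H_j$, and put
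\[
 z_j=s(u_1)+\dots+s(u_j),\qquad W=z_N .
\]
The hypotheses of Lemma~\ref{lem:line} hold for this class:
\begin{enumerate}
\item[(i)] Apply \eqref{eq:cancel} to $a_j$ and $b$ with $t=m_j$. Their lowest common ancestor is $u_j$, and $s(b,u_j)\le W$.
\item[(ii)] For $i<j$, apply \eqref{eq:cancel} to $a_i$ and $a_j$ with $t=\min(m_i,m_j)$. Their lowest common ancestor is $u_j$, and the left side of \eqref{eq:cancel} equals $x_i+(z_{j-1}-z_i)+x_j$.
\item[(iii)] For $i\le j$, apply \eqref{eq:depth} to $a_i$ and $u_j$. We have $d_T(a_i,u_j)\ge m_i\ge r_i/2$ and $s(a_i,u_j)\le x_i+z_j-z_i$.
\end{enumerate}

Sum the conclusion of Lemma~\ref{lem:line} over the classes. Their values of $W$ sum to at most $S$, and $\sum_uH(u)\le L$ by \eqref{eq:length}. With \eqref{eq:totals}, this gives
\[
 \theta L\le S\Big(\frac{\log_2K}{2-4\eta}+9+\frac{40}\eta\Big)+\frac{2L}K .
\]
Take $K=2/(\eta\theta)$, which is at least $1$. Since $9\le2/\eta$ and $\log_2(2/\eta)\le1/\eta$,
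\[
 (1-\eta)\,\theta L\le\frac{S}{2(1-2\eta)}\Big(\log_2\frac1\theta+\frac{85}\eta\Big).
\]
Finally, \eqref{eq:mst} gives
\[
 \frac L{\mst(P)}\ge\frac1{2-S/L}\ge\frac12+\frac S{4L}.
\]
The lemma follows because $(1-\eta)(1-2\eta)\ge1-3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every unit vector is a convex combination of vertices of the unit ball. Each directed segment of $T$ can therefore be replaced by a polygonal path of the same length whose directions are vertices. After this replacement, some vertex $\bv$ accounts for length at least $L/n$.

Apply Lemma~\ref{lem:network} with $C=\{\bv\}$, $\varepsilon=2$ and $p=1/n$, so that $\theta=2/n$. The resulting bound holds for every $P$ and $T$, and hence for $\rho(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, let $X$ have dimension $d$ and unit ball $U$, and fix $P$ and $T$. Put $\varepsilon=1/d$. Choose $\by$ uniformly from $2U$, and let
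\[
 C=\{\bv:\ \|\bv\|=1,\ \|\bv-\by\|\le1-\varepsilon/2\}.
\]
This set has diameter at most $2-\varepsilon$. For a fixed unit vector $\bv$, the ball $\bv+(1-\varepsilon/2)U$ lies in $2U$. Hence
\[
 \Pr(\bv\in C)=2^{-d}\Big(1-\frac1{2d}\Big)^d\ge2^{-d-1}.
\]
Some choice of $\by$ therefore marks length at least $2^{-d-1}L$, and Lemma~\ref{lem:network} applies with $\theta=1/(d\,2^{d+1})$.

Taking $\eta=\frac18$ shows that $\rho_d>\half$ for every $d$. Taking $\eta=d^{-1/2}$ for $d\ge64$ gives $\rho_d-\half\ge(1-o(1))/(4d^2\,2^d)$.
\end{proof}

\end{document}
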